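# Combinatorial Multi-armed Bandit with State-Dependent Triggering: A Sharp Threshold for Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarıtaç and Tekin (2017) obtained bounded regret, without exploration, for the combinatorial multi-armed bandit (CMAB) in which every arm triggering probability (ATP) is at least $p^*>0$. Their model lets triggering depend on the arm states, but their analysis and its refinements need the observed states to be unbiased. We determine what the bound $p^*$ provides by itself, for $m$ independent Bernoulli arms and a known triggering function. If $p^*\ge1/2$, a greedy algorithm with a suitable estimator has bounded regret on every instance. For every $p^*<1/2$, there is a two-action problem with linear rewards on which every algorithm has linear regret. For $p^*>1/2$, the best coefficient of $\sqrt T$ in the gap-independent regret is $\exp(\Theta(m(1-p^*)^2/(2p^*-1)))$. If the arms are triggered independently given their states, the threshold disappears and the coefficient is $((1+p^*)^2/(4p^*))^{\Theta(m)}$. The threshold for bounded regret and the exponential dependence on $m$ persist when rewards are observed.

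**Keywords:** Combinatorial bandits, state-dependent triggering, bounded regret, lower bounds, missing not at random.

## 1 Introduction

A bandit learner normally has to explore, because it learns nothing about the arms it avoids. In CMAB with probabilistically triggered arms (Chen et al. 2016), an action reveals the states of a random set of arms. If each arm belongs to this set with probability at least $p^*$, then every arm is observed at a linear rate under every policy. Sarıtaç and Tekin (2017) used this fact to derive $O(1)$ gap-dependent regret for the UCB policies CUCB-$\kappa$ and for combinatorial Thompson sampling (CTS). They also derived $O(\sqrt T)$ gap-independent regret for CUCB-$0$ and CTS. Their constants are polynomial in $m$ and $1/p^*$.

In their formulation, the triggered set may depend on the whole state vector. This is natural in recommendation, where a user's decision to write a review depends on her own opinion and on those of others. Their concentration argument, however, treats the observed states of an arm as a fair sample. This is justified in their applications, but it does not follow from positive ATPs. We ask how far their conclusions extend when positivity is the only assumption on triggering.

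Sample means are then biased. One might expect this to be easy to repair, since the learner knows the triggering function, the arms are independent, and there are only $m$ parameters. We show that a repair can be impossible, and that it is exponentially expensive in the worst case when it is possible. Our contributions are the following.

- We prove that bounded regret is attainable on all instances, for all $m$, if and only if $p^*\ge1/2$.
- For $p^*>1/2$, we bound how much triggering can contract the distance between two product distributions. This gives $O(1)$ and $O(\sqrt T)$ regret without exploration.
- We prove lower bounds with the same exponent, up to a universal factor, including its behavior as $p^*\downarrow1/2$ and as $p^*\uparrow1$.
- We do the same for conditionally independent triggering. In both models, regret bounds polynomial in $m$ exist exactly when $1-p^*=O(\sqrt{\ln m/m})$.

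Section 2 reviews earlier work, and Section 3 states the model. Section 4 describes the algorithm, and Section 5 gives the upper and lower bounds. Section 6 presents a recommendation example, and Section 7 concludes. The appendix contains the proofs.

## 2 Related Work

Chen et al. (2016) introduced probabilistically triggered arms. Wang and Chen (2017) formalized the triggering function, and assume explicitly that $\mathbb E[X_i\mid i\text{ is triggered}]=\mathbb E[X_i]$. For positive ATPs, Hüyük and Tekin (2020) improved the $(1/p^*)^4$ dependence of Sarıtaç and Tekin (2017) to $(1/p^*)\log(1/p^*)$. Degenne et al. (2018) obtained nearly tight bounded regret for classical bandits with free side observations. These results all rely on unbiased observations. Mahrooghi et al. (2024) treat bandits whose outcomes are missing not at random, and identify the means through an auxiliary variable.

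The closest statistical work concerns missing data. When the missingness mechanism is *unknown*, two distributions can be confused by giving each its own mechanism. Ma et al. (2024) develop the minimax theory of such models, and arXiv:2612.36050 obtains exponential lower bounds for Gaussians from pairs of mechanisms. Our lower bounds use a single *known* mechanism. Theorems 6 and 7 start from the classical two-mechanism example and let the state vector itself select the mechanism. Ma et al. (2024, Example 2) also show non-identifiability under one mechanism, but with dependent coordinates and observation probabilities that vanish at some states.

For known mechanisms, Fotakis et al. (2020) learn truncated Boolean product distributions. Bhattacharyya et al. (2025) learn Gaussians under coordinatewise or halfspace censoring, assuming joint visibility of coordinates. Fotakis et al. (2021) assume that a coarsening is *information preserving*, meaning that it contracts total variation by a bounded factor. Our Theorem 1 derives such a property from a lower bound on single-coordinate observation probabilities. We are not aware of earlier work that gives the threshold or the exponents in Table 1.

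**Table 1.** Worst-case guarantees for Lipschitz rewards and large $m$.

| Triggering | Bounded regret | Coefficient of $\sqrt T$ |
|---|---|---|
| Unbiased (Sarıtaç and Tekin 2017) | Yes | $\mathrm{poly}(m,1/p^*)$ |
| General, $p^*<1/2$ (this work) | No | $\infty$ |
| General, $p^*=1/2$ (this work) | Yes | Not determined |
| General, $1/2<p^*<1$ (this work) | Yes | $\exp\Theta\big(m(1-p^*)^2/(2p^*-1)\big)$ |
| Conditionally independent, $p^*<1$ (this work) | Yes | $\big((1+p^*)^2/(4p^*)\big)^{\Theta(m)}$ |

## 3 Problem Formulation

There are $m\ge2$ arms and a finite action set $\mathcal S$. The state vectors $X^{(t)}\in\{0,1\}^m$ are independent draws from the product distribution $P_\mu$ with unknown expectation vector $\mu\in[0,1]^m$. In epoch $t$, the learner selects $S_t$, and a set of arms $\tau_t\sim D^{\rm trig}(S_t,X^{(t)})$ is triggered. The learner earns $R(S_t,X^{(t)},\tau_t)\ge0$ and observes
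$$o_t=\big(\tau_t,(X_i^{(t)})_{i\in\tau_t}\big).$$
It knows $D^{\rm trig}$ and $R$. Unless stated otherwise, $o_t$ is its only feedback. We write $O^S_\mu$ for the law of the observation and $r_\mu(S)$ for the expected reward.

**Assumption 1.** $\Pr(i\in\tau\mid S,X=x)\ge p^*>0$ for all $i$, $S$ and $x$.

This is the strongest reading of positive ATPs, so our lower bounds also hold under weaker readings. Triggering is *conditionally independent* if the events $\{i\in\tau\}$ are independent given $(S,X)$.

**Assumption 2** (Chen et al. 2016). There is a continuous, strictly increasing $f$ with $f(0)=0$ such that $|r_\mu(S)-r_\nu(S)|\le f(\|\mu-\nu\|_\infty)$ for all $S,\mu,\nu$.

Let $r^*_\mu=\max_Sr_\mu(S)$. On input $\nu$, an $(\alpha,\beta)$-approximation oracle returns an action with $r_\nu(S)\ge\alpha r_\nu^*$ with probability at least $\beta$. The regret is
$$\mathrm{Reg}(T)=T\alpha\beta r^*_\mu-\mathbb E\sum_{t=1}^Tr_\mu(S_t).$$
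Let $\nabla_{\min}$ and $\nabla_{\max}$ be the smallest and largest positive values of $\alpha r_\mu^*-r_\mu(S)$. If there are none, the regret is nonpositive. All our lower bounds have $\alpha=\beta=1$ and rewards that are monotone in $\mu$.

We abbreviate
$$p=p^*,\qquad q=1-p,\qquad \xi=2p-1,\qquad d=\frac{1-p}{1+p},\qquad\varphi=\ln\frac{1+p}{2\sqrt p}.$$
Note that $\varphi=-\frac12\ln(1-d^2)\ge q^2/8$. The letter $C$ denotes universal constants.

## 4 Learning Algorithm

For every $p<1$, CUCB-$\kappa$ and CTS can have linear regret under Assumption 1. Take two arms, and let action $i$ pay $X_i$. Trigger both arms always, except that arm 1 is triggered with probability $p$ when $X_1=1$. If $p/(1+p)<\mu_2<\mu_1=1/2$, their oracle inputs converge to $(p/(1+p),\mu_2)$, so they settle on the wrong action.

We therefore keep the greedy rule and replace the sample mean by a tournament estimator. The estimator is standard: it combines Scheffé tests (Devroye and Lugosi 2001) with the selection rule of Birgé (2006).

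**Algorithm 1 (Tournament Greedy, TG).** Let $\hat\mu^1$ be arbitrary. For $t=1,2,\dots$:

1. Call the oracle on $\hat\mu^t$, play its output $S_t$, and observe $o_t$.
2. Let $k=\lfloor\sqrt t\rfloor$ and $V=\{0,1/k,\dots,1\}^m$.
3. For $\nu,\nu'\in V$, put $\chi_s=\operatorname{sign}(O_{\nu'}^{S_s}-O_\nu^{S_s})$ and
$$W(\nu',\nu)=\sum_{s\le t}\Big[\chi_s(o_s)-\tfrac12\sum_o\chi_s(o)\big(O_{\nu'}^{S_s}(o)+O_{\nu}^{S_s}(o)\big)\Big].$$
4. Let $\hat\mu^{t+1}\in V$ minimize $\operatorname{rad}(\nu)=\max\{\|\nu'-\nu\|_\infty:\nu'\in V,\ W(\nu',\nu)\ge0\}$.

TG does not explore and does not use $p$ or $T$. We make no claim of computational efficiency.

## 5 Regret Analysis

Counting observations is no longer enough. The following key theorem says how informative they are.

**Theorem 1.** *Fix an action $S$.*

*(i) If $p\ge1/2$, the map $\mu\mapsto O_\mu^S$ is injective.*

*(ii) If $p>1/2$, then*
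$$\|\mu-\nu\|_\infty\le\Gamma\cdot\mathrm{TV}(O^S_\mu,O^S_\nu)\qquad\text{for all }\mu,\nu\in[0,1]^m,\tag{1}$$
*with $\Gamma=m^2\exp(C(1+mq^2)/\xi)$.*

*(iii) If triggering is conditionally independent, then (1) holds for every $p>0$ with $\Gamma=m^2\exp(C(1+m\varphi))$.*

The threshold has a simple source. If two observation laws coincide, every state that favors $\mu$ must be confusable with states that favor $\nu$, and conversely. The log-likelihood ratio is affine in the state. Hiding a fraction $q$ of its weight can carry both of its extremes across zero only if $2q>1$. Part (ii) is a quantitative form of this argument that is uniform up to the boundary of $[0,1]^m$.

### 5.1 Regret Analysis for TG

We first bound the error $\Delta_t=\|\hat\mu^t-\mu\|_\infty$, and then the regret.

**Theorem 2.** *Suppose that (1) holds for every action, and let $N=100m\Gamma^2$. For all $t\ge1$ and $z\ge N$,*
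$$\Pr(\Delta_{t+1}\ge z/\sqrt t)\le e^{-z/2}.$$

**Theorem 3.** *If $p\ge1/2$, or if triggering is conditionally independent, then TG has bounded regret on every instance. In cases (ii) and (iii) of Theorem 1, for any $\delta>0$ with $2f(\delta)\le\nabla_{\min}$,*
$$\mathrm{Reg}(T)\le\nabla_{\max}\big(1+2N^2/\delta^2\big).$$
*If in addition $f(x)=\gamma x^\omega$ with $\omega\in(0,1]$, then $\mathrm{Reg}(T)\le4\gamma(2N)^\omega T^{1-\omega/2}$.*

### 5.2 Lower Bounds for All Algorithms

A *two-group problem* has two disjoint groups of arms and two actions. Action $j$ pays the fraction of ones in group $j$, and triggering does not depend on the action. The expected reward is linear, and $f(x)=x$.

The first lower bound shows that the condition $p\ge1/2$ cannot be weakened.

**Theorem 4.** *Let $p<1/2$ and $m\ge C/(1-2p)$.*

*(i) There are a two-group problem and two expectation vectors such that, for every algorithm and every $T$, one of the vectors gives $\mathrm{Reg}(T)\ge T/(5m)$.*

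*(ii) There is a two-action problem with $f(x)=x$, in which the reward is a function of the action and the observation, for which the same statement holds with $\mathrm{Reg}(T)\ge\frac13\ln\frac{T}{20m}$.*

The next theorem shows that the exponent in Theorem 3 is necessary. It affects the leading term at arbitrarily long horizons.

**Theorem 5.** *Let $1/2<p<1$ and $m\ge m_0(p)$, and put $\Gamma_0=\exp(mq^2/(3000\xi))$. For every $\nabla\in(0,m^{-2}]$, there are a two-group problem and two expectation vectors, both with gap $\nabla$, such that for every algorithm and every $T$ one of them gives*
$$\mathrm{Reg}(T)\ge\tfrac18\min\{\nabla T,\ \Gamma_0/\nabla\}.$$
*In particular, the minimax regret is at least $\frac18\min\{T/m^2,\sqrt{\Gamma_0T}\}$.*

Conditional independence does not remove the exponential cost.

**Theorem 6.** *For all $p<1$ and $m\ge2$, there are a two-group problem with conditionally independent triggering and two expectation vectors, both with gap $d$, such that for every algorithm and every $T$ one of them gives*
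$$\mathrm{Reg}(T)\ge\frac d4\min\Big\{T,\ \frac{e^{m\varphi}}4\Big\}.$$

Observing the rewards does not remove it either, once there are many actions.

**Theorem 7.** *Let $p<1$ and $m\ge10^4/q^2$. There is a problem with conditionally independent triggering, rewards in $\{0,1\}$ and $f(x)=mx$ with the following property. For every algorithm, even one that observes its rewards, and every $T\le\exp(mq^2/3200)$, some $\mu$ gives $\mathrm{Reg}(T)\ge T/2$.*

To summarize, let $\mathcal C(m,p)$ be the infimum over algorithms of the supremum of $\mathrm{Reg}(T)/\sqrt T$ over horizons and instances, with $f(x)=x$ and $\alpha=\beta=1$. Define $\mathcal C_{\rm ind}$ in the same way for conditionally independent triggering. For $m\ge m_0(p)$, Theorems 3–6 give
$$\mathcal C(m,p)=\begin{cases}\infty,&p<1/2,\\ e^{\Theta(mq^2/\xi)},&1/2<p<1,\end{cases}\qquad\qquad \mathcal C_{\rm ind}(m,p)=e^{\Theta(m\varphi)}\quad(0<p<1),$$
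with universal implied constants.

Theorem 6 at $T=\lceil e^{m\varphi}/4\rceil$ also gives $\mathcal C\ge\mathcal C_{\rm ind}\ge(q/36)e^{mq^2/16}$ for all $m$ and $p<1$. Hence, if $p$ varies with $m$, either quantity is polynomial in $m$ if and only if $q=O(\sqrt{\ln m/m})$.

## 6 Illustrative Results

### 6.1 A Recommendation Problem with Vocal Dissenters

The instance of Theorem 6 has a simple description. There are two movies, each with its own group of users. The state of an arm says whether a user likes the corresponding movie. Users like the better movie with probability $1/(1+p)$ and the other with probability $p/(1+p)$.

In each epoch, the opinions produce a majority verdict on which movie is better. A user whose opinion contradicts the verdict always posts a review. A user who agrees with it posts with probability $p$, independently of the others.

The verdict is almost always correct. When it is, the silence of agreeing users cancels their numerical advantage, and both movies receive positive and negative reviews at the same rate.

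### 6.2 Results

The following values are evaluations of Theorem 6, not simulations. They apply to every algorithm. The first row uses the default $p^*$ in the experiments of Sarıtaç and Tekin (2017).

| $p^*$ | $m$ | Regret is at least | For all $T$ up to |
|---|---|---|---|
| 0.05 | 40 | $0.22\,T$ | $10^{14}$ |
| 0.5 | 400 | $0.08\,T$ | $4\cdot10^{9}$ |
| 0.9 | 20000 | $0.013\,T$ | $2\cdot10^{11}$ |

## 7 Conclusion

For independent Bernoulli arms, positive ATPs alone guarantee bounded regret exactly when $p^*\ge1/2$. Even then, the worst-case constant is exponential in $m$ for each fixed $p^*<1$. The polynomial bounds in the literature therefore depend on unbiased triggering, and no algorithm recovers them in the general model. The exact constants in the exponents, and the growth rate at $p^*=1/2$, remain open.

## 8 Appendix

### 8.1 Preliminaries

We use two standard facts. First, $\|\mu-\nu\|_\infty\le\mathrm{TV}(P_\mu,P_\nu)\le\|\mu-\nu\|_1$. Second, $\mathrm{KL}(G\|M)\ge\sum_i\mathrm{KL}(G_i\|M_i)$ for a product distribution $M$, with equality if $G$ is also a product.

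Let $\mathrm{kl}$ be the Bernoulli divergence. For $\pi\in(0,1)$, define
$$\pi(s)=\frac{\pi e^s}{1-\pi+\pi e^s},\qquad v(s)=\pi'(s)=\pi(s)(1-\pi(s)).$$
Then $|(\ln v)'|\le1$. Differentiation and convexity give
$$\mathrm{kl}(\pi(s),\pi)=\int_0^stv(t)\,dt,\qquad \mathrm{kl}(z,\pi)\ge\mathrm{kl}(\pi(s),\pi)+s(z-\pi(s)).\tag{2}$$

Fix an action and $\mu\ne\nu$. Let $h=P_\mu-P_\nu$, with positive and negative parts $h_\pm$. Put $\varepsilon=\mathrm{TV}(O_\mu,O_\nu)$ and $\rho=\|\mu-\nu\|_1$. The first lemma transports $h_+$ to $h_-$ while rarely changing any given arm.

**Lemma 1.** *There is a substochastic kernel $K$ from $\{h>0\}$ to $\{h<0\}$, with deficit $u(x)=1-\sum_yK(x,y)$, such that*
$$\sum_xh_+(x)u(x)=\varepsilon,\qquad\sum_xh_+(x)K(x,y)\le h_-(y),\qquad\sum_{y:\,y_i\ne x_i}K(x,y)\le q.$$

*Proof.* Let $Q(o|x)$ be the probability of observation $o$ in state $x$. Let $O_\pm(o)=\sum_xh_\pm(x)Q(o|x)$. With $0/0=0$, set
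$$K(x,y)=\sum_oQ(o|x)\frac{h_-(y)Q(o|y)}{\max\{O_+(o),O_-(o)\}}.$$
The first sum in the lemma equals $\sum_o(O_+(o)-O_-(o))_+=\varepsilon$. The second claim follows from $O_+\le\max\{O_+,O_-\}$. For the third, an observation compatible with both $x$ and $y$ must hide every arm on which they differ. ∎

**Lemma 2.** *Let $s_i=\min\{\mu_i,\nu_i,1-\mu_i,1-\nu_i\}$. Then $p|\mu_i-\nu_i|\le\varepsilon+qs_i\min\{1,\rho\}$.*

*Proof.* By symmetry, assume $s_i=\nu_i$. Let $H=h_-(x_i=1)$. Since $\mu_i\ge\nu_i$, $H$ is at most $s_i$ times the total variation distance between the laws of the other arms. Thus $H\le s_i\min\{1,\rho\}$. Also, $h_+(x_i=1)=\mu_i-\nu_i+H$. The observable event $\{i\in\tau,X_i=1\}$ now gives $\varepsilon\ge p(\mu_i-\nu_i+H)-H$. ∎

**Normal form.** Suppose that $s_i=0$ implies $\mu_i=\nu_i$. Such arms are deterministic. We restrict to the common support and omit them from sums over $i$. Relabel the states of the other arms so that $\mu_i\ge\nu_i$.

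Choose $\pi_i\in(0,1)$ and $w_i\ge0$ with $\mu_i=\pi_i(w_i/2)$ and $\nu_i=\pi_i(-w_i/2)$. Let $M$ be the product distribution with means $\pi_i$. Then
$$L:=\ln\frac{P_\mu}{P_\nu}=\text{const}+\sum_iw_ix_i,\qquad h=2ZM\sinh(L/2),\tag{3}$$
where $\ln Z=-\frac12\sum_i[\psi_i(w_i/2)+\psi_i(-w_i/2)]$ and $\psi_i(s)=\ln(1-\pi_i+\pi_ie^s)$. Since $\psi_i''\le1/4$, we have $\ln Z\ge-\sum_iw_i^2/32$.

### 8.2 Proof of Theorem 1

**Part (i).** Suppose that $\mu\ne\nu$ and $\varepsilon=0$. By Lemma 2, the normal form applies, and $L(\mathbf 1)>0>L(\mathbf 0)$. By Lemma 1, $K(\mathbf 1,\cdot)$ is a probability distribution on $\{L<0\}$. Therefore
$$L(\mathbf 1)<\sum_yK(\mathbf 1,y)\big(L(\mathbf 1)-L(y)\big)\le q\sum_iw_i.$$
Exchanging $\mu$ and $\nu$ gives $-L(\mathbf 0)<q\sum_iw_i$. Since $L(\mathbf 1)-L(\mathbf 0)=\sum_iw_i$, adding the two inequalities gives $q>1/2$.

**Part (ii).** We bound $\rho/\varepsilon$ in four steps.

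*Step 1: regularization.* If $\rho\le4m\varepsilon$, we are done. Otherwise, move each $\nu_i$ toward $\mu_i$ by $\min\{2\varepsilon,|\mu_i-\nu_i|\}$. This reduces $\rho$ by at most half, multiplies $\varepsilon$ by at most $2m+1$, and does not decrease any $s_i$.

From now on, all notation refers to the new pair. It suffices to prove
$$\rho\le m\,e^{C(1+mq^2)/\xi}\,\varepsilon.\tag{4}$$
By Lemma 2 for the original pair, $|\mu_i-\nu_i|\le2qs_i\min\{1,2\rho\}$. So the normal form applies. Using $w_i\le2|\mu_i-\nu_i|/s_i$ and $\mu_i-\nu_i=\int_{-w_i/2}^{w_i/2}v_i$, we get
$$w_i\le4q\min\{1,2\rho\}\le2,\qquad\rho\le3\sum_iw_iv_i(0),\qquad Z\ge e^{-mq^2/2}.\tag{5}$$

*Step 2: an entropy inequality.* For a parameter $\theta\ge1$, put $Y=\theta L$ and $a_i=\theta w_i$.

**Lemma 3.** *Let $G^+$ and $G^-$ be product distributions with means $g_i^\pm$. There are $z_i^\pm\in[pg_i^\pm,\ pg_i^\pm+q]$ such that the numbers*
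$$D_i=\mathrm{kl}(z_i^+,\pi_i)+\mathrm{kl}(z_i^-,\pi_i)+a_i(z_i^+-z_i^-)-\mathrm{kl}(g_i^+,\pi_i)-\mathrm{kl}(g_i^-,\pi_i)$$
*satisfy, for every real $t$,*
$$\sum_iD_i\le4+\frac{2e^t\theta\varepsilon}Z+\sum_\pm\mathbb E_{G^\pm}\big[|Y|\,\mathbb 1\{G^\pm>e^tM\}\big].\tag{6}$$

*Proof.* Draw $x\sim G^+$. If $Y(x)>1$, *move* to $y$ with probability $K(x,y)$. In all remaining cases, *stay* at $y=x$. Let $G'$ be the law of $y$, with means $z_i^+$. Given $x$, each arm changes with probability at most $q$, so $z_i^+$ lies in the stated interval.

Compare the joint law of $(x,y)$ with the following positive measure. It has the same transition probabilities, but replaces the weight $G^+(x)$ by $M(x)$ for moves and by $M(x)e^{-Y(x)}$ for stays. The relative entropy between the two is
$$\mathrm{KL}(G^+\|M)+\mathbb E[Y(x)\mathbb 1\{\text{stay}\}]\le\mathrm{KL}(G^+\|M)+1+U,$$
where $U=\mathbb E_{G^+}[Yu\,\mathbb 1\{Y>1\}]$.

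By (3), $MY\le\theta h_+/Z$ on $\{Y>0\}$. So by Lemma 1, moves contribute to the $y$-marginal of the comparison measure only where $Y(y)<0$, and there they contribute at most
$$\frac{\theta h_-}Z=2\theta M\sinh\frac{|L|}2\le M|Y|e^{|Y|/2}\le Me^{-Y}.$$
Stays contribute at most $Me^{-Y}$ as well. The log-sum inequality now gives
$$\mathrm{KL}(G'\|M)+\mathbb E_{G'}Y\le\mathrm{KL}(G^+\|M)+1+\ln2+U.$$
The part of $U$ on $\{G^+\le e^tM\}$ is at most $e^t(\theta/Z)\sum_xh_+(x)u(x)=e^t\theta\varepsilon/Z$.

Repeat the argument for $G^-$ with $\mu$ and $\nu$ exchanged, which replaces $Y$ by $-Y$. Add the two inequalities and use $\mathrm{KL}(G'\|M)\ge\sum_i\mathrm{kl}(z_i^+,\pi_i)$ and its counterpart. The constant term of $Y$ cancels, and (6) follows. ∎

Both $D_i$ and the constraints on $z_i^\pm$ are unchanged if we exchange $0\leftrightarrow1$ and $+\leftrightarrow-$ together. Our choices of $G^\pm$ respect this symmetry, so we may assume $\pi_i\le1/2$ when bounding a single $D_i$.

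*Step 3: the case $q>1/100$.* Let $B=7m/\xi$ and $\ell_i=|\ln(\pi_i/(1-\pi_i))|$. As a function of $\theta$, the sum $\sum_{i:a_i>\ell_i}a_i$ is nondecreasing, left-continuous and unbounded. At $\theta=1$ it is at most $2m$. Choose the largest $\theta$ for which it is at most $B$. Taking the right limit gives $\sum_{i:a_i\ge\ell_i}a_i\ge B$.

Since $v_i(0)\le\min\{1/4,e^{-\ell_i}\}$, (5) gives
$$\theta\rho\le3(B/4+m/e)\le B,\qquad\max_ia_i\le8q\theta\rho\le4B.$$
Adding tied indices one at a time, we find a set $I$ with
$$\{i:a_i>\ell_i\}\subseteq I\subseteq\{i:a_i\ge\ell_i\},\qquad B\le\sum_{i\in I}a_i\le5B.$$
For $i\in I$, take $g_i^+=1$ and $g_i^-=0$. For $i\notin I$, let both equal a most likely value of arm $i$ under $M$. Then $G^\pm$ are point masses, and $G^\pm\le e^{m+5B}M$.

For $\pi_i\le1/2$, we have $\mathrm{kl}(z,\pi_i)\ge\mathrm{kl}(0,\pi_i)+z\ell_i-\ln2$ and $\mathrm{kl}(1,\pi_i)=\mathrm{kl}(0,\pi_i)+\ell_i$. Hence
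$$D_i+2\ln2\ge\begin{cases}(a_i+\ell_i)z_i^+-(a_i-\ell_i)z_i^--\ell_i\ \ge\ \xi a_i,&i\in I,\\ (\ell_i+a_i)z_i^++(\ell_i-a_i)z_i^-\ \ge\ 0,&i\notin I.\end{cases}$$
Thus $\sum_iD_i\ge7m-2m\ln2\ge5$. Now (6) with $t=m+5B$ gives $1\le2e^{m+5B}\theta\varepsilon/Z$. Therefore $\rho\le2Be^{m+5B}\varepsilon/Z$. This implies (4), because $m\le10^4mq^2$.

*Step 4: the case $q\le1/100$.* Put $\pi_i^\pm=\pi_i(\pm a_i)$, $J_i=a_i(\pi_i^+-\pi_i^-)$ and $B=1200(1+mq^2)$. At $\theta=1$, $J_i\le w_i^2/2\le8q^2$. The sum $\sum_iJ_i$ is continuous and unbounded in $\theta$, so we can choose $\theta\ge1$ with $\sum_iJ_i=B$.

For $|s|\le a_i$, the interval $[-a_i,a_i]$ extends at least $a_i$ to one side of $s$. Hence $\pi_i^+-\pi_i^-\ge v_i(s)(1-e^{-a_i})$, and
$$a_i^2v_i(s)\le(1+a_i)J_i.\tag{7}$$
Splitting at $a_i=1$ gives $a_iv_i(0)\le2J_i+1$. Splitting at $a_i=q$ gives $qa_iv_i(0)\le2J_i+q^2$. By (5),
$$\theta\rho\le3(2B+m),\qquad1+\max_ia_i\le1+24(2B+mq^2)\le50B.\tag{8}$$

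We next choose $g_i^\pm$ so that $D_i\ge J_i/12-48q^2$. We drop the index $i$.

- If $\pi^+-\pi^-\ge8q$, take $g^\pm=\pi^\pm$. The tangent inequality in (2), at $s=\pm a$, gives
$$D\ge2a(z^+-z^-)-J\ge J-4qa\ge J/2.$$
- Otherwise, take $(g^+,g^-)=(\pi^+,\pi)$ if $\pi\le1/2$, and $(\pi,\pi^-)$ if $\pi>1/2$.

In the second case, assume $\pi\le1/2$. Applying the tangent inequality at $s=a$ to both $z^+$ and $z^-$ gives
$$D\ge\mathrm{kl}(\pi^+,\pi)-2a(\pi^+-z^+)\ge\mathrm{kl}(\pi^+,\pi)-2qa\pi^+.$$
Here $\pi^+\le0.58$, so $v(s')\ge0.9v(s)$ for $0\le s\le s'\le a$. Restricting the integral in (2) to $[a/2,a]$ yields $\mathrm{kl}(\pi^+,\pi)\ge a(\pi^+-\pi)/5$. The same bound on $v$ yields $a\pi\le3(\pi^+-\pi)\le24q$. Finally, $v(s)\ge v(-s)$ for $s\ge0$, so $a(\pi^+-\pi)\ge J/2$. Therefore
$$D\ge(1/5-2q)J/2-48q^2\ge J/12-48q^2.$$

It remains to bound the last term of (6). As the means range over $\prod_i[\pi_i^-,\pi_i^+]$, the expectation of $Y$ ranges over an interval of length $B$. This interval contains zero, because the box contains $\mu$ and $\nu$, and $\mathbb E_\nu Y\le0\le\mathbb E_\mu Y$. So (7) and (8) give $\mathbb E_{G^\pm}Y^2\le51B^2$.

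Under $G^\pm$, the variable $\ln(G^\pm/M)$ has mean at most $B$ by (2), and variance at most $50B^2$ by (7) and (8). Take $t=5101B$. By the Chebyshev and Cauchy–Schwarz inequalities, each expectation in (6) is at most $B/100$. Hence
$$\frac{2e^t\theta\varepsilon}Z\ge\frac B{12}-48mq^2-4-\frac B{50}\ge2.$$
With (8), this gives $\rho\le3(2B+m)e^{5101B}\varepsilon/Z$, which proves (4).

**Part (iii).** For $p\ge3/4$, use part (ii) and $q^2\le8\varphi$. For $p<3/4$, note that in every state all arms are triggered with probability at least $p^m$. Hence $\varepsilon\ge p^m\mathrm{TV}(P_\mu,P_\nu)$. In this range $\ln(1/p)\le C\varphi$, since $\varphi=\ln\cosh(\frac12\ln(1/p))$. ∎

### 8.3 Proof of Theorem 2

Let $\nu_0\in V$ satisfy $\|\nu_0-\mu\|_\infty\le1/(2k)$. Since $W$ is antisymmetric,
$$\|\hat\mu^{t+1}-\nu_0\|_\infty\le\max\{\operatorname{rad}(\hat\mu^{t+1}),\operatorname{rad}(\nu_0)\}=\operatorname{rad}(\nu_0).$$
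Given the past and $S_s$, the $s$th term of $W(\nu,\nu_0)$ lies in an interval of length 2. Its conditional mean is at most $m/k-\mathrm{TV}(O^{S_s}_\nu,O^{S_s}_{\nu_0})$. So if $\min_S\mathrm{TV}(O_\nu^S,O^S_{\nu_0})\ge\eta\ge2m/k$, the Azuma–Hoeffding inequality gives
$$\Pr(W(\nu,\nu_0)\ge0)\le e^{-t\eta^2/8}.\tag{9}$$

At most $(2j+1)^m\le e^{2jm}$ grid points lie at distance $j/k$ from $\nu_0$. Note that (1) forces $\Gamma\ge1$. For $j\ge32m\Gamma^2$, apply (9) to these points with $\eta=j/(k\Gamma)$. Their total contribution is at most $e^{2jm-j^2/(8\Gamma^2)}\le e^{-2j}$.

Since $\sqrt t\le2k$, the event $\sqrt t\Delta_{t+1}\ge z$ implies $k\operatorname{rad}(\nu_0)\ge z/3$. Its probability is therefore at most $2e^{-2z/3}\le e^{-z/2}$. ∎

### 8.4 Proof of Theorem 3

We pass from estimation to regret as in Sarıtaç and Tekin (2017). When the oracle succeeds, Assumption 2 gives $r_\mu(S_t)\ge\alpha r_\mu^*-2f(\Delta_t)$. If also $\Delta_t<\delta$, then $r_\mu(S_t)\ge\alpha r^*_\mu$ by the definition of $\nabla_{\min}$. Rewards are nonnegative, so the conditional expected regret in epoch $t$ is at most
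$$\min\{2f(\Delta_t),\ \nabla_{\max}\mathbb 1\{\Delta_t\ge\delta\}\}.$$
By Theorem 2,
$$\sum_t\Pr(\Delta_t\ge\delta)\le1+\frac{N^2}{\delta^2}+\int_0^\infty e^{-\delta\sqrt t/2}dt\le1+\frac{2N^2}{\delta^2}.$$
Theorem 2 also gives $\mathbb E\Delta_t\le2N/\sqrt t$. Jensen's inequality and summation over $t$ give the gap-independent bound.

Finally, let $p=1/2$ and take $\delta\le1$. By Theorem 1(i) and compactness, there is $\eta>0$ with $\mathrm{TV}(O^S_\nu,O^S_{\nu'})\ge\eta$ for all $S$ whenever $\|\nu-\nu'\|_\infty\ge\delta/2$. For large $t$, (9) gives $\Pr(\Delta_{t+1}\ge\delta)\le(\sqrt t+1)^me^{-t\eta^2/8}$, which is summable. ∎

### 8.5 Proof of Theorem 4

We first build a triggering function that serves for both Theorems 4 and 5. Take two groups of $n$ arms. Any other arms are always zero and always triggered.

Fix $\pi\in(0,1/2]$ and $0<w\le1/n$. Under $\mu$, the groups have means $\pi(w/2)$ and $\pi(-w/2)$. Under $\nu$, these means are exchanged. The two vectors have different optimal actions and the same gap $\nabla=\pi(w/2)-\pi(-w/2)$.

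A state has *type* $(a,b)$ if the groups contain $a$ and $b$ ones. Given its type, the state is uniform under both vectors. Let $\lambda$ be the $\mathrm{Binomial}(n,\pi)$ mass function. The signed mass of a type under $P_\mu-P_\nu$ is
$$h(a,b)=2Z\lambda(a)\lambda(b)\sinh\frac{w(a-b)}2,\qquad Z\le1.\tag{10}$$

A *move* $a\to a'$ in a group hides $a-a'$ uniformly chosen ones if $a'\le a$. Otherwise it hides $a'-a$ uniformly chosen zeros. All other arms in the group are triggered. Call the move *admissible* if $pa\le a'\le pa+qn$. An admissible move hides each arm with probability at most $q$.

The moves $a\to a'$ and $a'\to a$ produce the same observation law. It is uniform over the patterns that show $\min\{a,a'\}$ ones and $n-\max\{a,a'\}$ zeros. A move between types acts independently in the two groups.

We classify the types with $a>b$ as follows.

- A type is *balanced* if $b\ge pa$ and $n-a\ge p(n-b)$. Then $a\to b$ and $b\to a$ are admissible.
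- An unbalanced type is *anchored* if we assign it an integer $j$ such that $a\to j$ and $b\to j+1$ are admissible, and
$$\min\{j+1,n-j\}\ge\frac2q,\qquad\lambda(a)\lambda(b)\le\frac q{4n^3}\lambda(j)\lambda(j+1).\tag{11}$$
- The remaining types are *exposed*. Let $E$ be the sum of $\lambda(a)\lambda(b)$ over them.

**Lemma 4.** *There is a triggering function that satisfies Assumption 1 and has $\mathrm{KL}(O_\mu\|O_\nu)\le2w^2n^2E$.*

*Proof.* Use the following rules, together with their images under exchange of the groups.

1. Exposed types and types with $a=b$ trigger all arms.
2. An anchored type $(a,b)$ moves to $(j,j+1)$. In return, $(j,j+1)$ moves to $(a,b)$ with probability $h(a,b)/h(j+1,j)$.
3. With all its remaining probability, a balanced type $(a,b)$ moves to $(b,a)$.

By (10), (11) and $wn\le1$, each return probability is at most $q/(2n^2)$. There are at most $n^2$ anchored types, so the return probabilities of a type sum to at most $q/2$. By (11), the type $(j+1,j)$ is balanced, and the moves between it and $(j,j+1)$ hide each arm with probability at most $q/2$. All other moves are admissible. Hence Assumption 1 holds.

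Each move carries a signed mass opposite to that of its reverse move, and the two produce the same observation law. So $O_\mu$ and $O_\nu$ differ only on fully observed states of exposed types and their mirror images. It follows that
$$\mathrm{KL}(O_\mu\|O_\nu)=\sum_{\text{exposed}}h(a,b)\,w(a-b)\le2w^2n^2E.\qquad∎$$

If $a>b$ are both within $qn/4$ of $n/2$, the type is balanced, because $(2-q)/(2+q)\ge p$. So for $\pi=1/2$, Hoeffding's inequality gives
$$\sum_{\text{unbalanced}}\lambda(a)\lambda(b)\le4e^{-nq^2/8}.\tag{12}$$

**Part (i).** Let $n=2j+1$ be the largest odd integer with $2n\le m$. Take $\pi=1/2$ and $w=1/n$. Since $n\ge1/(1-2p)$, both $j$ and $j+1$ lie in $[pn,qn]$. Every move to either of them is therefore admissible.

We have $q>1/2$ and $\lambda(j)=\lambda(j+1)\ge1/(n+1)$. By (12), every unbalanced type satisfies (11) once $n$ exceeds a universal constant. Thus $E=0$ and $O_\mu=O_\nu$.

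The learner's actions then have the same law under both vectors, so the two regrets sum to $\nabla T$. Finally, $\nabla=\tanh(1/(4n))\ge2/(5m)$.

**Part (ii).** Keep $\mu$ and $\nu$. Action 1 triggers all arms and pays the fraction of ones in group 1. Action 2 uses the triggering function of part (i) and pays $1/2$. Both gaps equal $\nabla/2$, and action 2 is optimal under $\nu$.

Only action 1 is informative, and $\mathrm{KL}(P_\nu\|P_\mu)=nw\nabla=\nabla$. Let $T_1$ be its number of plays. The divergence between the laws of the histories is $\nabla\,\mathbb E_\nu T_1=2\,\mathrm{Reg}_\nu$.

The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov 2009). With $A=\{T_1>T/2\}$, it gives
$$\mathrm{Reg}_\mu+\mathrm{Reg}_\nu\ge\frac{\nabla T}8e^{-2\mathrm{Reg}_\nu}.$$
The larger regret $\bar R$ thus satisfies $e^{3\bar R}\ge2\bar Re^{2\bar R}\ge T/(20m)$. ∎

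### 8.6 Proof of Theorem 5

Let $n=\lfloor m/2\rfloor$. We show that for some $\pi$ depending only on $p$, and all large $n$, anchors can be assigned so that
$$E\le4\exp\big(-nq^2/(1250\xi)\big).\tag{13}$$
For $\xi\ge1/50$, take $\pi=1/2$, assign no anchors, and use (12).

For $\xi<1/50$, let $\Lambda=1/(10\xi)$, $\pi=e^{-\Lambda}/100$ and $I(s)=\mathrm{kl}(s,\pi)$. The inequalities $1-1/x\le\ln x\le x-1$ give
$$0\le I(s)-\big[s\ln(s/\pi)-s+\pi\big]\le\frac{(s-\pi)^2}{1-\pi}.\tag{14}$$

An unbalanced type with $a\le n/100$ must have $b<pa$. Assign it $j=\lceil\max\{pa,\pi n\}\rceil$. For large $n$, we have $pa\le j<j+1\le qn$. So both moves are admissible, and the first condition in (11) holds.

For the second condition, we claim that
$$F(s,s')=I(s)+I(s')-2I(\max\{ps,\pi\})$$
is positive on the compact set $\{0\le s\le1/100,\ 0\le s'\le ps\}$. If $ps\le\pi$, this holds because $s$ and $s'$ cannot both equal $\pi$. If $ps>\pi$, then (14) gives
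$$\begin{aligned}F(s,s')&\ge s\big[-\xi\ln(s/\pi)+\xi+2p\ln(1/p)\big]-\pi-s^2\\&\ge s\big[-0.1+2p\ln(1/p)-p-0.01\big]>0.\end{aligned}$$
The last step uses $2p\ln(1/p)-p\ge0.17$ on $[0.5,0.51]$.

Recall the standard estimate $e^{-nI(a/n)}/(n+1)\le\lambda(a)\le e^{-nI(a/n)}$. Together with the uniform continuity of $I$, it gives
$$\frac{\lambda(a)\lambda(b)}{\lambda(j)\lambda(j+1)}\le(n+1)^2e^{-n(\min F-o(1))}$$
uniformly over the assigned types. So (11) holds for large $n$.

Only types with $a>n/100$ remain exposed. By the Chernoff bound and (14),
$$E\le e^{-nI(1/100)}\le e^{-n(\Lambda-1)/100}\le e^{-n/(1250\xi)}.$$
This proves (13).

The gap is continuous in $w$, vanishes at $w=0$, and is at least $w\pi/4$. For large $m$, every $\nabla\le m^{-2}$ is therefore attained by some $w\le\min\{1/n,4\nabla/\pi\}$. Lemma 4 and (13) give
$$\mathrm{KL}(O_\mu\|O_\nu)\le32n^2\nabla^2E/\pi^2\le\nabla^2/\Gamma_0\qquad\text{for }m\ge m_0(p).$$

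We finish with Le Cam's two-point argument. The regret in epoch $t$, averaged over $\mu$ and $\nu$, is at least
$$\frac\nabla2\Big(1-\mathrm{TV}\big(O_\mu^{\otimes(t-1)},O_\nu^{\otimes(t-1)}\big)\Big).\tag{15}$$
By Pinsker's inequality, this is at least $\nabla/4$ whenever $t-1\le\Gamma_0/(2\nabla^2)$. Summing over $t$ proves the first claim. For the second, take $\nabla=\min\{m^{-2},\sqrt{\Gamma_0/T}\}$. ∎

### 8.7 Proof of Theorem 6

For $z\in\{0,1\}^m$, let $\mu^z$ be the vector under which $X_i=z_i$ with probability $1/(1+p)$. Let $Q_z$ trigger the arms independently, with probability $p$ if $X_i=z_i$ and with probability 1 otherwise.

Under $(\mu^z,Q_z)$, each arm independently shows a one with probability $p/(1+p)$ and a zero with the same probability. The observation law $O_0$ therefore does not depend on $z$.

Split all arms into two nonempty groups, with indicator vectors $z^1$ and $z^2$. The vectors $\mu^{z^1}$ and $\mu^{z^2}$ have different optimal actions and gap $d$. In state $x$, trigger according to $Q_z$, where $z\in\{z^1,z^2\}$ is nearer to $x$ in Hamming distance, with a fixed rule for ties. This is a single, conditionally independent triggering function that satisfies Assumption 1.

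Under $\mu^{z^j}$, the wrong vector is selected with probability at most
$$\Pr\Big(\mathrm{Binomial}\big(m,\tfrac p{1+p}\big)\ge\tfrac m2\Big)\le\Big(\frac{2\sqrt p}{1+p}\Big)^m=e^{-m\varphi}.$$
So both observation laws are within $e^{-m\varphi}$ of $O_0$ in total variation. The quantity (15) is then at least $d/4$ whenever $t-1\le e^{m\varphi}/4$. ∎

### 8.8 Proof of Theorem 7

Let $n=\lfloor e^{d^2m/400}\rfloor$. Since $d\ge q/2$, the hypotheses give $n\ge8\exp(mq^2/3200)\ge8T$.

There are $n$ subsets of the arms with $|z\setminus z'|\ge m/8$ for every ordered pair of distinct members. Indeed, uniformly random subsets fail this condition with probability at most $n^2e^{-m/32}<1$. These subsets are the actions, and we identify them with their indicator vectors. Action $z$ pays
$$\mathbb 1\Big\{\sum_{i\in z}X_i\ge\frac{|z|}{1+p}-\frac{dm}{16}\Big\}.$$
The expected reward is monotone and satisfies Assumption 2 with $f(x)=mx$. If exactly one action $z$ would pay in the current state, trigger according to $Q_z$. Otherwise trigger all arms.

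Under $\mu^z$, the mean of the sum for action $z$ exceeds its threshold by $dm/16$. For every other action, the mean is at least $dm/16$ below the threshold. By Hoeffding's inequality, $z$ is the only paying action except with probability $ne^{-d^2m/128}\le n^{-2}$. In particular, every other action has gap at least $3/4$.

Consider a null experiment in which the observations have law $O_0$ and all rewards are zero. The algorithm plays at most $T$ distinct actions. So some action $z$ is played by epoch $T$ with probability at most $T/n$.

Under $\mu^z$, we can couple the feedback with that of the null experiment until $z$ is first played. The coupling fails with probability at most $T/n^2$. Hence $z$ is played by epoch $T$ with probability at most $T/n+T/n^2\le1/4$, and the regret is at least $(3/4)^2T\ge T/2$. ∎
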